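# The Price of Mono-Source Chunk Diffusion: 1/ln 2, but Not Greedily

Claude

*Autonomous unpublished manuscript*

## Abstract

When peers can pool their upload bandwidths, the minimal delay $D_m$ needed to broadcast one chunk has a closed formula. Suppose instead that each copy comes from a single sender, over one of $c$ parallel connections. Mathieu (2009) bounded the resulting loss by a factor $c+1$, plus an additive term. He conjectured that the delay is below $cn_0/U_{n_0}+\frac{c}{\ln(1+c)}D_m$, where $n_0$ is the number of initial copies and $U_{n_0}$ is the total bandwidth of the $n_0$ best peers.

We prove this bound for every bandwidth distribution, with $cn_0$ replaced by $cn_0+K_c$, where $K_c$ depends only on $c$. Arbitrarily heterogeneous examples match it up to the value of that constant. On the other hand, for every $c$, the bound is false for the greedy schedule on which it was tested: even the multiplicative factor fails. Whether optimal schedules always achieve $K_c=0$ remains open.

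## 1 Introduction

A peer can relay a chunk only once it has all of it. If senders collaborate, they can complete copies one at a time, and each new owner helps as early as possible. If they do not, many incomplete copies are in transit at once. Two small scenarios, both with one initial copy, show what this costs.

**Homogeneous.** All $N$ peers upload one chunk per second. The broadcast takes about $\ln N$ seconds with collaboration and $\lceil\log_2N\rceil$ seconds without. The price is a factor $1/\ln2\approx1.443$. Mathieu [7] conjectured that no bandwidth distribution does worse, up to an explicit additive term. His evidence came from a greedy algorithm that always serves the best waiting peer.

**Three classes.** The initial owner needs 1 second per copy, ten peers need 30 seconds, and sixty-one peers need 50 seconds. The conjectured bound is less than 60.78 seconds, but the greedy algorithm takes 61 seconds. Serving six slow peers first brings the delay down to 56 seconds.

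So there are two different questions, one about optimal schedules and one about greedy schedules.

### 1.1 Contribution

Let $D_c$ be the optimal mono-source delay with $c$ connections per peer, and let $\kappa=c/\ln(1+c)$. Our main result (Theorems 1 and 2) is that, for all $c$ and $n_0$,

$$
cn_0-\kappa\;\le\;\sup\;U_{n_0}\,(D_c-\kappa D_m)\;\le\;cn_0+K_c .
$$

The supremum is over all population sizes and bandwidth distributions, and $K_c$ depends only on $c$. Thus the factor $c+1$ of [7] can be lowered to $\kappa$ and no further. The additive error does not grow with $N$ or with the slowness of the peers that remain to be served.

This proves Conjectures 1 and 2 of [7] up to the constant $K_c$. We do not prove their literal form, $K_c=0$, in general. We do prove it for all sufficiently large replications of any fixed system with positive bandwidths.

For the greedy schedule, we show that the best possible factor is strictly larger than $\kappa$ for every $c$ (Theorem 3). For $c=1$ it lies between $1.473$ and $1.764$ (Theorems 3 and 4).

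Section 2 gives the model and Section 3 discusses earlier work. Section 4 treats optimal diffusion, Section 5 treats greedy diffusion, and Section 6 concludes.

## 2 Model

### 2.1 Peers and collaborations

We use the single chunk model of [7]. There are $N$ fully connected peers, with upload bandwidths $u_1\ge\dots\ge u_N\ge0$ in chunks per second, and $u_1>0$. Downloads are unconstrained. We write $U_k=u_1+\dots+u_k$. The chunk is first given to $n_0$ peers of our choice, the *seeds*, where $1\le n_0<N$. Only complete copies can be relayed.

In the **many-to-one** model, any set of owners can add up their bandwidths to produce a copy.

In the **one-to-$c$** model, peer $k$ has $c$ connections, each of which needs time $\tau_k=c/u_k$ per copy. We call $\tau_k$ the *period* of $k$. The case $c=1$ is the one-to-one model. Throughout,

$$
n=N-n_0,\qquad \beta=1+c,\qquad \kappa=c/\ln\beta .
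$$

### 2.2 Three delays

The many-to-one delay is taken from [7, Theorem 1]:

$$
D_m=\sum_{k=n_0}^{N-1}\frac1{U_k}.
$$

The minimal one-to-$c$ delay is denoted by $D_c$.

A peer $k$ that starts sending at time $t$ offers $c$ *slots* (completed copies) at each of the times $t+\tau_k,\,t+2\tau_k,\dots$ The *greedy* schedule seeds the $n_0$ best peers, never idles, and gives each successive slot to the best peer still waiting. We denote its delay by $G_c$. This is the quantity computed by Algorithm 1 of [7] and its one-to-$c$ variant.

The two conjectures of [7] are the case $c=1$ and the general case of

$$
D_c<\frac{cn_0}{U_{n_0}}+\kappa D_m. \tag{1}
$$

(The second one is stated for $D_c$, although its formula is printed with $D_1$.)

When proving upper bounds we may assume $u_N>0$. Indeed, giving all null peers a tiny common bandwidth does not increase our bounds, and these peers then complete no transmission within those bounds.

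## 3 Related work

Y. Liu [6] used $D_m$ as a lower bound for the one-to-one delay and solved several particular distributions. The closest work is that of Mathieu [7], who proved (1) for homogeneous systems and gave the general bound with $c+1$ in place of $\kappa$. We know of no later improvement of that factor.

For $c=n_0=1$, the greedy schedule is the *fastest node first* heuristic of Banikazemi, Moorthy and Panda [1]. Although [7] identifies $G_c$ with $D_c$, this heuristic is known not to be optimal. P. Liu and Sheng [5] studied cases where it is, including periods that divide one another. Khuller and Kim [4] showed that the problem is NP-hard, that the heuristic is a $3/2$-approximation, and that a polynomial approximation scheme exists. These results compare algorithms with the optimum, whereas (1) compares the optimum with a formula. Files made of several chunks are studied in [3, 8].

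Our rounding step (Lemma 5) is the linear algebra method of Beck and Fiala [2]. We include its short proof.

## 4 Optimal diffusion

**Theorem 1.** *For every integer $c\ge1$ there is a constant $K_c$ such that every system satisfies*

$$
D_c<\frac{cn_0+\min(K_c,\ell-1)}{U_{n_0}}+\kappa D_m,
$$

*where $\ell$ is the number of distinct values among $u_{n_0+1},\dots,u_N$.*

The idea is to serve each peer at a random time, uniform over a window of one period. On average the peer then behaves like a fluid, and the fluid system meets the conjectured bound (§4.2). With few classes, the fluid solution is easy to round (§4.3). In general, we first reshape it so that it has spare copies away from a few critical times (§4.4).

Until the end of §4.4, the seeds are the $n_0$ best peers, and the time unit is chosen so that $U_{n_0}=1$.

### 4.1 Appointments

Give each non-seed peer an *appointment* $t_k\in[0,\infty]$. Define the supply and the demand

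$$
P(t)=\sum_{k>n_0}c\left\lfloor\frac{(t-t_k)^+}{\tau_k}\right\rfloor,\qquad Q(t)=\#\{k>n_0:\ t_k\le t\}.
$$

**Lemma 1.** *Let $H,T\ge0$. Suppose that*

$$
H+t+P(t)-Q(t)\ge-1\quad(0\le t<T),\qquad H+T+P(T)\ge n .
$$

*Then $D_c\le cn_0+H+T$.*

*Proof.* Inject the chunk at time $-(cn_0+H)$. Since $c\lfloor z/c\rfloor>z-c$, the seeds offer more than $H+t$ slots by any time $t\ge0$.

Replace each $t_k$ by $\min(t_k,T)$, and let peer $k$ start sending at $t_k$. The number of slots up to time $t\le T$ is an integer larger than $H+t+P(t)$. It is therefore at least the number of appointments up to $t$.

Match slots to appointments in chronological order. Each peer gets a slot no later than its appointment, from a seed or from a peer with a strictly earlier appointment. By induction on time, the schedule is valid. ∎

### 4.2 Fluid diffusion

Let $X=U_N$. Represent peer $k>n_0$ by the interval $I_k=(U_{k-1},U_k]$, of length $u_k$. Put $\tau(x)=\tau_k$ on $I_k$ and $\tau(x)=0$ on $(0,1]$. The function $\tau$ is nondecreasing, and $\int_0^X\tau=cn$. Define

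$$
T_0=\frac1{\ln\beta}\int_1^X\frac{\tau(x)}x\,dx=\kappa\sum_{k>n_0}\frac1{u_k}\ln\Big(1+\frac{u_k}{U_{k-1}}\Big)<\kappa D_m. \tag{2}
$$

A *plan* is a nondecreasing function $\alpha:(0,Y]\to[0,\infty)$, where $1\le Y\le X$. It defines random appointments as follows. Peer $k$ draws $x$ uniformly in $I_k$. If $x\le Y$, then $t_k$ is uniform in the window $[\alpha(x),\alpha(x)+\tau(x)]$. Otherwise $t_k=\infty$.

Bars denote expectations. For $\xi$ uniform in $[0,1]$, we have $\mathbb E\lfloor(z-\xi)^+\rfloor=(z-1)^+$. Together with $u_k\tau_k=c$, this gives

$$
\bar P(t)=\int_1^Y(t-\alpha-\tau)^+,\qquad \bar Q(t)=\frac1c\int_1^Y\big[(t-\alpha)^+-(t-\alpha-\tau)^+\big]. \tag{3}
$$

The contribution of peer $k$ is the part of each integral over $I_k$.

Let $\sigma(t)=t+\bar P(t)-\bar Q(t)$ be the expected *surplus*. For $t\ge0$ we have $t\ge\int_0^1(t-\alpha)^+$, so

$$
t+\bar P(t)\ge\int_0^Y(t-\alpha-\tau)^+, \tag{4}
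$$

$$
c\,\sigma(t)\ge\beta\int_0^Y(t-\alpha-\tau)^+-\int_0^Y(t-\alpha)^+. \tag{5}
$$

By (3), a unit of bandwidth absorbs copies at rate $1/c$ during its window, and supplies them at rate 1 afterwards. So the first $x$ units, once served, can feed the next $cx$ units. This suggests the *basic plan* $a$ on $(0,X]$, defined by

$$
b(x)=\sum_{j\ge0}\tau(x/\beta^j),\qquad a(x)=b(x/\beta)=b(x)-\tau(x).
$$

For $y\in J=[X/\beta,X]$, put

$$
\theta(y)=\frac1y\Big(n+\int_0^yb\Big).
$$

**Lemma 2.** *The basic plan satisfies $\sigma(t)\ge0$ for all $t\ge0$, and $\theta(y)+\bar P(\theta(y))\ge n$ for all $y\in J$. Moreover, $T_0$ is a weighted mean of $\theta$:*

$$
\frac1{\ln\beta}\int_J\theta(y)\,\frac{dy}y=T_0. \tag{6}
$$

*Proof.* A change of variable gives $\int_0^X(t-a)^+=\beta\int_0^{X/\beta}(t-b)^+$, so $\sigma\ge0$ by (5). By (4), $\theta(y)+\bar P(\theta(y))\ge\int_0^y(\theta(y)-b)=n$.

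Let $B(y)=\int_0^yb$ and $F(y)=\int_0^y\tau$. Both vanish on $[0,1]$, and $B(y)-\beta B(y/\beta)=F(y)$. Divide by $y^2$ and integrate over $(0,X]$:

$$
\int_J\frac{B(y)}{y^2}\,dy=\int_0^X\frac{F(y)}{y^2}\,dy=-\frac{cn}X+\int_1^X\frac{\tau(x)}x\,dx .
$$

Adding $\int_Jn\,y^{-2}dy=cn/X$ gives (6). ∎

### 4.3 Bandwidth classes

*Proof of Theorem 1 with the constant $\ell-1$.* Use the basic plan. Let $\mathcal C$ be a class of non-seed peers with common period $p$. Its expected demand $\bar Q_{\mathcal C}$ grows continuously from $0$ to $|\mathcal C|$. Give its $j$-th member the appointment $\inf\{t:\bar Q_{\mathcal C}(t)>j-1\}$. Then

$$
\bar Q_{\mathcal C}\le Q_{\mathcal C}\le\bar Q_{\mathcal C}+1 .
$$

The supply of the class is $c\sum_{j\ge1}Q_{\mathcal C}(t-jp)$. Summing over classes, we get $P\ge\bar P$ and $Q\le\bar Q+\ell$. Lemmas 1 and 2, with $H=\ell-1$, give

$$
D_c\le cn_0+\ell-1+\min_J\theta . \tag{7}
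$$

We conclude with (6) and (2). ∎

**Corollary.** *Fix a system with positive bandwidths. For all large enough $r$, inequality (1) holds for the system with $r$ copies of each peer and $rn_0$ seeds.*

*Proof.* After normalization, replication multiplies $\tau$, $\theta$ and $T_0$ by $r$, and leaves $X$ and $\ell$ unchanged. If $\theta$ is not constant, then $\min\theta<T_0$, and (7) proves (1) as soon as $r(T_0-\min\theta)\ge\ell-1$.

If $\theta$ is constant, then $b$ is constant in the interior of $J$, and so is each of its monotone summands. Thus $\tau$ is constant in the interior of each interval $\beta^{-j}J$. The windows of these intervals follow one another without overlap, so at any time at most one class is started and unfinished. The rounding above then gives $Q\le\bar Q+1$, and we can take $H=0$. ∎

**Remark.** For the two three-class distributions simulated in [7], Theorem 1 exceeds the conjectured bound by at most $2/U_5<0.19$ seconds.

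### 4.4 Arbitrary bandwidths

It remains to remove the dependence on $\ell$. The constants $\delta,\gamma,\eta,A_1,A_2$ below are positive and depend only on $c$.

#### 4.4.1 Choosing how much bandwidth to use

We will use only the first $Y$ units of bandwidth. Rounding is harder when $b$ varies a lot near $Y$. The next lemma shows that such a variation comes with a proportional saving of time.

**Lemma 3.** *Let $\delta=1/(48\beta\ln\beta)$ and $\gamma=\delta^2/(2\ln\beta)$. There is $Y$ with $(1\pm\delta)Y\in J$ such that*

$$
\theta(Y)\le T_0-\gamma\Gamma,\qquad\text{where }\ \Gamma=b((1+\delta)Y)-b((1-\delta)Y).
$$

*Proof.* Let $\theta^*=\theta(y^*)$ be the minimum of $\theta$ on $J$, and let $g=T_0-\theta^*\ge0$. The function

$$
R(y)=y(\theta(y)-\theta^*)=n+\int_0^yb-\theta^*y
$$

is convex and nonnegative on $J$. By (6), $\int_JR(y)y^{-2}dy=g\ln\beta$, so $\int_JR\le gX^2\ln\beta$. If $y$ is at distance at least $\varepsilon X$ from both ends of $J$, Jensen's inequality gives

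$$
R(y)\le\frac{gX\ln\beta}{2\varepsilon}. \tag{8}
$$

As $|J|\ge X/2$, this applies to the midpoint $\mu$ of $J$ with $\varepsilon=1/4$. Take $Y=(1-12\delta)y^*+12\delta\mu$. By convexity,

$$
R(Y)\le24\,\delta gX\ln\beta=\frac{gX}{2\beta}\le\frac{gY}2 .
$$

Hence $\theta(Y)\le T_0-g/2$.

The point $Y$ is at distance at least $3\delta X$ from both ends of $J$. Let $|x-Y|\le\delta X$. The number $b(x)-\theta^*$ is a subgradient of $R$ at $x$, and $R(x)\ge0$. Applying (8) at $x\pm\delta X$ with $\varepsilon=\delta$ gives $|b(x)-\theta^*|\le g\ln\beta/(2\delta^2)$. Therefore $\Gamma\le g\ln\beta/\delta^2$, that is, $\gamma\Gamma\le g/2$. ∎

If $Y\le1$, then $n\le n/Y=\theta(Y)\le T_0$, and the seeds alone finish within $cn_0+T_0$. From now on we assume $Y>1$.

#### 4.4.2 Creating a surplus

Let $L\ge1$ be the least integer with $Y\beta^{-L}\le1$. For $0\le i\le L$, put $y_i=Y\beta^{i-L}$, so that $\beta^{i-1}<y_i\le\beta^i$. The intervals $C_i=(y_{i-1},y_i]$, for $1\le i\le L$, are the *cells*.

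Fix $H>0$, to be chosen later. We slow the basic plan down by less than $H$, setting on $(0,Y]$

$$
\alpha=a+d,\qquad d=0\ \text{ on }(0,y_0],\qquad d=H(1-\beta^{-i/4})\ \text{ on }C_i .
$$

Let $s_i=\alpha(y_i)$, so that $s_0=0$, and let $s_{L+1}=\infty$. For $1\le i\le L+1$, *stage* $i$ is the time interval $[s_{i-1},s_i)$. For $t$ in stage $i$, let $\rho(t)=\min(t-s_{i-1},\,s_i-t)$. Finally, put

$$
W=\Gamma+H,\qquad T=\theta(Y)+H .
$$

For $1\le j\le L+1$, let $\alpha_j$ be the plan obtained by replacing $\alpha$, on each cell $C_i$ with $i\ge j$, by its mean on that cell. In particular $\alpha_{L+1}=\alpha$. In the *mixed plan*, a peer follows $\alpha_j$ with probability $1/(4j^2)$ for each $j\le L$. It follows $\alpha_{L+1}$ with the remaining probability, which is at least $1/2$.

**Lemma 4.** *The mixed plan satisfies $T+\bar P(T)\ge n$. For some constant $\eta$, and for every $t$ in stage $i$, it also satisfies*

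$$
H+\sigma(t)\ge\eta\Big(H\beta^{3i/4}+\frac{\beta^i}{i^2}\,(\rho(t)-W)^+\Big). \tag{9}
$$

*Proof.* Averaging on cells preserves the integral over $(0,Y]$. By (4), each $\alpha_j$ therefore satisfies $T+\bar P(T)\ge\int_0^Y(T-b-d)\ge n$. This proves the first claim.

For the second, we record two facts. First, $b(x)-b(x/\beta)=\tau(x)$ is nondecreasing, so scaling an interval by $1/\beta$ cannot increase the variation of $b$ on it. Hence

$$
a\text{ and }b\text{ vary by at most }\Gamma\text{ on }[(1-\delta)y_i,(1+\delta)y_i],\quad 0\le i\le L. \tag{10}
$$

Second, let $\Delta(x)=d(x)-d(x/\beta)\ge0$. It equals $H(\beta^{1/4}-1)\beta^{-i/4}$ on $C_i$, and

$$
(\alpha+\tau)(x/\beta)=\alpha(x)-\Delta(x). \tag{11}
$$

Fix $t$ in stage $i$, and let $\sigma_j$ be the surplus of $\alpha_j$.

*The averaged plans.* Define

$$
\phi(x)=\int_0^x(t-\alpha),\qquad Z_j=[0,y_{j-1}]\cup\{y_j,\dots,y_L\}.
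$$

The function $x\mapsto\int_0^x(t-\alpha_j)$ agrees with $\phi$ on $Z_j$ and is affine on the gaps of $Z_j$. Since $\alpha_j$ is nondecreasing,

$$
\int_0^Y(t-\alpha_j)^+=\max_{Z_j}\phi .
$$

If $j\le L$ and $x\in Z_{j+1}$, then $x/\beta\in Z_j$. By (11),

$$
\beta\int_0^Y(t-\alpha_j-\tau)^+\ge\beta\int_0^{x/\beta}(t-\alpha-\tau)\ge\phi(x).
$$

So (5) gives, for all $j\le L$,

$$
c\,\sigma_j(t)\ge\max_{Z_{j+1}}\phi-\max_{Z_j}\phi\ge0 .
$$

Suppose now that $i\le L$, and take $j=i$. The function $\phi$ is nondecreasing on $[0,y_{i-1}]$ and decreasing on $[y_i,Y]$. Its maximum on $Z_i$ is thus attained at $y_{i-1}$ or at $y_i$. The set $Z_{i+1}$ contains the whole cell $C_i$, and (10) gives

$$
\phi((1+\delta)y_{i-1})-\phi(y_{i-1})\ge\delta y_{i-1}(t-s_{i-1}-W),
$$

$$
\phi((1-\delta)y_i)-\phi(y_i)\ge\delta y_i(s_i-t-W).
$$

Consequently,

$$
c\,\sigma_i(t)\ge\delta y_{i-1}(\rho(t)-W)^+. \tag{12}
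$$

*The plan $\alpha_{L+1}$.* Split the first integral of (5) at $y_{L-1}$ and use (11):

$$
c\,\sigma_{L+1}(t)\ge\int_0^Y\big[(t-\alpha+\Delta)^+-(t-\alpha)^+\big]+\beta\int_{C_L}(t-\alpha-\tau)^+. \tag{13}
$$

Since $\alpha\le t$ on $(0,y_{i-1}]$, the first term is at least $\int_0^{y_{i-1}}\Delta$. For $i\ge2$, the cell $C_{i-1}$ alone contributes

$$
c\,y_{i-2}\,H(\beta^{1/4}-1)\beta^{-(i-1)/4},
$$

which is at least a constant times $H\beta^{3i/4}$. For $i=1$, the term $H$ on the left of (9) plays this role.

Lastly, (10) gives $\alpha+\tau=b+d\le s_L+\Gamma$ on $(y_{L-1},(1+\delta)y_{L-1}]$. So for $i=L+1$, the second term of (13) is at least $\delta y_L(\rho(t)-W)^+$. This replaces (12) in the last stage.

All the $\sigma_j$ are nonnegative, and $\sigma$ is their weighted mean. Inequality (9) follows. ∎

#### 4.4.3 Rounding

**Lemma 5.** *Let $v_k$ be finitely many random vectors of $\mathbb R^q$, each taking finitely many values. Suppose that each coordinate of each $v_k$ stays in an interval of length $M$. Then one can choose a value $\hat v_k$ of each $v_k$ so that, for every $r$, coordinate $r$ of $\sum_k(\hat v_k-\mathbb Ev_k)$ is at most $rM$ in absolute value.*

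*Proof.* Take $r=q,q-1,\dots,1$ in turn. Consider the families of laws that are carried by the current supports and preserve the first $r$ coordinates of $\sum_k\mathbb Ev_k$. They form a nonempty polytope, and we move to one of its vertices. There is one equation per vector and $r$ further equations, so at a vertex at most $r$ vectors remain random. At that point coordinate $r$ is still exact, and only these vectors can change later. At the end, choose any value in each remaining support. ∎

**Lemma 6.** *Let $\bar P$ and $\bar Q$ be those of the mixed plan. There are deterministic appointments such that $P(T)\ge\bar P(T)-2c$ and, for every $t<T$ in stage $i$,*

$$
P(t)-Q(t)\ge\bar P(t)-\bar Q(t)-75\,c\,i^2\Big(1+\sqrt{\beta^i\rho(t)}\Big). \tag{14}
$$

*Proof.* Peers with $I_k\subset(Y,X]$ keep the appointment $\infty$. For the others, we use the fact that, for every $j$,

$$
x>y_i\ \Longrightarrow\ \alpha_j(x)\ge s_i. \tag{15}
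$$

*Split peers.* Call peer $k$ *split* if one of $y_1,\dots,y_L$ is interior to $I_k$. Give it the earliest time in the support of its appointment. Its supply is then at least its expected supply, and its demand exceeds its expected demand by at most 1. By (15), at most $i$ split peers have an appointment before $s_i$. So they cost at most $i$ in stage $i$.

*Regular peers.* Every remaining peer has $I_k$ inside one cell $C_i$. On that cell $d$ is constant, so all the values of all the $\alpha_j$ lie in an interval of length at most

$$
a(y_i)-a(y_{i-1})=\tau(y_{i-1})\le\tau_k .
$$

Hence $t_k$ stays in an interval of length $2\tau_k$. At any fixed time, the supply and the demand of this peer each stay in an interval of length $2c$.

Let $P^\circ$ and $Q^\circ$ be the total supply and demand of the regular peers. By (3) and (15), their expectations are $\beta^i$-Lipschitz on stage $i$.

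*Checkpoints.* The checkpoints of stage $i$ are the points

$$
s_{i-1}+h^2\beta^{-i}\quad\text{and}\quad s_i-h^2\beta^{-i}\qquad(h=0,1,2,\dots)
$$

that lie in $[s_{i-1},s_i]$. Such a point gets the label $i^2(h+1)$. In the last stage we keep only points of the first kind, up to the first one beyond $T$. At most $2\sum_ip/i^2<4p$ checkpoints have a label at most $p$.

Apply Lemma 5 to the regular peers, with $M=2c$. The first coordinate is the supply at $T$. It is followed by the supply and the demand at each checkpoint, in order of increasing label. The error on $P^\circ(T)$ is then at most $2c$. At a checkpoint with label $p$, the errors on $P^\circ$ and $Q^\circ$ are each at most $2c(8p+1)\le18cp$.

Let $t<T$ be in stage $i$, and let $h=\lfloor\sqrt{\beta^i\rho(t)}\rfloor$. Then $t$ lies between two checkpoints $t'\le t''$ of that stage, with labels at most $i^2(h+2)$ and with $t''-t'\le(2h+1)\beta^{-i}$. By monotonicity,

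$$
P^\circ(t)-Q^\circ(t)\ge P^\circ(t')-Q^\circ(t'').
$$

The total loss with respect to $\bar P(t)-\bar Q(t)$ is therefore at most

$$
36\,c\,i^2(h+2)+2(2h+1)+i\le75\,c\,i^2(h+1).\qquad∎
$$

#### 4.4.4 End of the proof of Theorem 1

We choose $H$ so that the surplus (9) pays for the loss in (14). Let $z=\beta^i(\rho(t)-W)^+$. Then

$$
\sqrt{\beta^i\rho(t)}\le\beta^{i/2}\sqrt W+\sqrt z,\qquad 75\,c\,i^2\sqrt z\le\frac{\eta z}{i^2}+\frac{(75c)^2\,i^6}{4\eta}.
$$

Both $i^6$ and $i^2\beta^{i/2}$ are $O(\beta^{3i/4})$. So, for some constant $A_1$, the loss in (14) is at most

$$
\frac{\eta z}{i^2}+A_1\beta^{3i/4}\big(1+\sqrt{\Gamma+H}\big).
$$

Take $H=A_2\sqrt{1+\Gamma}$. If the constant $A_2$ is large enough, then for every $\Gamma\ge0$ we have both $H\ge2c$ and $\eta H\ge A_1(1+\sqrt{\Gamma+H})$. Lemmas 4 and 6 then give the two hypotheses of Lemma 1. Using Lemma 3,

$$
D_c\le cn_0+\theta(Y)+2H\le cn_0+T_0+2A_2\sqrt{1+\Gamma}-\gamma\Gamma\le cn_0+T_0+K_c,
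$$

where $K_c=\gamma+A_2^2/\gamma$. Inequality (2) completes the proof. ∎

The resulting $K_c$ is large, and we have not tried to optimize it.

### 4.5 When the bound is tight

Homogeneous systems already show that the factor $\kappa$ cannot be lowered. The experiments of [7] suggested that more heterogeneity brings $D_1$ closer to $D_m$. In fact the full price can be paid with any number of classes, arbitrarily far apart.

**Theorem 2.** *Let $L\ge1$, and let $p_0,\dots,p_L$ be positive numbers, each an integer multiple of the previous one. Consider the system made of:*

- *$n_0$ peers of period $p_0$;*
- *$n_i=c\,n_0\beta^{i-1}p_i/p_0$ peers of period $p_i$, for $1\le i\le L$;*
- *one more peer of period $p_L$.*

*Whichever $n_0$ peers are seeded,*

$$
D_c\ge p_0+\dots+p_L\ge\frac{cn_0-\kappa}{U_{n_0}}+\kappa D_m .
$$

*Proof.* We have $cn_0/U_{n_0}=p_0$, and each class $i\ge1$ multiplies the cumulative bandwidth by $\beta$. For $n_0<k<N$, we use

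$$
\frac1{U_k}\le\frac1{u_k}\ln\frac{U_k}{U_{k-1}}. \tag{16}
$$

Summing gives $D_m\le1/U_{n_0}+(p_1+\dots+p_L)/\kappa$, which is the second inequality.

For the first, let $T=p_0+\dots+p_L$. Cut $[0,T)$ into consecutive half-open intervals $E_0,\dots,E_L$ of lengths $p_0,\dots,p_L$. Put $V=\beta^{-i}$ on $E_i$, and $V=0$ on $[T,\infty)$. Define

$$
f_i(t)=c\sum_{j\ge1}V(t+jp_i)-V(t).
$$

Then $f_i(t)-f_i(t+p_i)=\beta V(t+p_i)-V(t)$, and there are two cases.

- If $t$ lies before $E_i$, a step of length $p_i$ reaches a later interval, so this difference is nonpositive.
- If $t$ lies in or after $E_i$ and $t+p_i<T$, the step advances by at most one interval, so the difference is nonnegative.

The maximum of $f_i$ on $[0,T)$ is thus attained on $E_i$. By divisibility, $f_i$ is constant there, with value

$$
w_i=c\sum_{j=i+1}^L\beta^{-j}\frac{p_j}{p_i}-\beta^{-i}.
$$

Suppose that the chunk is injected at time 0, and that every peer $k$ gets it at a time $t_k<T$. The $j$-th transmission on a connection of $k$ ends no earlier than $t_k+j\tau_k$. Since $V$ is nonincreasing,

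$$
\sum_kV(t_k)\le n_0+\sum_kc\sum_{j\ge1}V(t_k+j\tau_k).
$$

Hence $0\le n_0+\sum_{i=0}^Ln_iw_i+w_L$. But $n_j=c\,p_j\sum_{i<j}n_i/p_i$ for every $j\ge1$, so $n_0+\sum_{i=0}^Ln_iw_i=0$. This leaves $0\le w_L=-\beta^{-L}$, a contradiction. ∎

## 5 Greedy diffusion

The schedules of Section 4 interleave fast and slow peers. We now show that serving them in order of bandwidth is not enough.

### 5.1 When greed breaks the bound

**Theorem 3.** *For every $c\ge1$, there are $\kappa'>\kappa$ and a sequence of three-class systems, with $n_0=1$ and $u_1=c$, such that $D_m\to\infty$ and $G_c\ge\kappa'D_m$. For $c=1$, one can take $\kappa'=1.473$.*

In particular, (1) fails for $G_c$, even if its additive term is multiplied by an arbitrary constant.

*Proof.* Take integers $1\le p<q$, and let $r=p/q$. The system has $N=2+2cq+c^2p$ peers. The seed has period 1, the next $cp$ peers have period $q$, and all the others have period $2q-p$.

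The greedy schedule serves the middle class at times $1,\dots,p$, and the slow class from time $p+1$ on. Strictly before time $2q+1$, the seed delivers $2cq$ copies, each middle peer delivers at most $c$, and no slow peer delivers any. At most $N-1$ peers then own the chunk, so $G_c\ge2q+1$.

The middle class raises the cumulative bandwidth from $c$ to $c(1+cr)$. There are $cq(2-r+cr)$ slow peers among the first $N-1$. By (16), $cD_m\le1+qf(r)$, where

$$
f(r)=\ln(1+cr)+(2-r)\ln\Big(1+\frac{c\,(2-r+cr)}{(2-r)(1+cr)}\Big).
$$

We have

$$
f(0)=2\ln\beta,\qquad f'(0)=c-\ln\beta-\frac{c^2}\beta=\frac c{1+c}-\ln(1+c)<0 .
$$

Fix a small rational $r>0$ with $f(r)<2\ln\beta$, and let $q\to\infty$. Then $D_m\to\infty$, because $N$ grows while $U_N$ stays bounded. Moreover,

$$
\liminf \frac{G_c}{D_m}\ge\frac{2c}{f(r)}>\kappa .
$$

For $c=1$ and $r=1/3$, we get $f(r)=\ln\frac43+\frac53\ln\frac{19}{10}$ and $2/f(r)>1.473$. ∎

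#### Example

The scenario of the introduction is the case $c=1$, $q=30$, $p=10$, with $N=72$ and $G_1=61$. By convexity of $1/x$,

$$
D_m=\sum_{j=0}^{9}\frac{30}{30+j}+\sum_{j=0}^{60}\frac{150}{200+3j}\le30\ln\frac{79}{59}+50\ln\frac{763}{397}<41.43 .
$$

The right side of (1) is therefore below $60.78$.

Now let the seed serve six slow peers first, then the ten middle peers. Each of these sixteen peers delivers a copy by time 56, and the seed can deliver 56 copies by then. This covers the 71 copies needed, so $D_1\le56$.

### 5.2 What greed still guarantees

**Theorem 4.** *Let $\lambda>1$ solve $\lambda\ln\lambda=c$. Every system satisfies*

$$
G_c\le\frac{cn_0}{U_{n_0}}+\lambda D_m .
$$

Here $\lambda<c+1$ for all $c$, and $\lambda<1.764$ for $c=1$. Also, $\lambda/\kappa\to1$ as $c\to\infty$.

*Proof.* Inject the chunk at time $-cn_0/U_{n_0}$, and let $T_k=\lambda\sum_{j=n_0}^{k-1}1/U_j$. We show by induction that each peer $h>n_0$ is served by time $T_h$.

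Let $k$ be the largest index with $n_0<k<h$ and $u_k(T_h-T_k)>c$. If there is none, let $k=n_0$. Put $z=U_k(T_h-T_k)$, so that $z\ge\lambda$. By the induction hypothesis, the number of slots up to time $T_h$ is larger than

$$
U_{n_0}T_h+\sum_{n_0<j\le k}\big(u_j(T_h-T_j)-c\big)=z+(\lambda-c)(k-n_0).
$$

We need $h-n_0$ slots, so it is enough to prove

$$
(h-k-1)+(c+1-\lambda)(k-n_0)\le z. \tag{17}
$$

Let $u=u_{k+1}$ and $y=T_h-T_{k+1}$. Then $uy\le c$ and $U_ky=z-\lambda$. Later peers have bandwidth at most $u$, so

$$
y\ge\frac\lambda u\ln\Big(1+\frac{(h-k-1)u}{U_k+u}\Big).
$$

Since $e^{c/\lambda}=\lambda$, convexity gives $e^{uy/\lambda}-1\le(\lambda-1)uy/c$. Hence

$$
h-k-1\le(\lambda-1)\Big(\frac{z-\lambda}c+1\Big).
$$

If $k=n_0$, this proves (17), because $\lambda-1\le c$. Otherwise $k-n_0\le U_k/u_k-1\le z/c-1$, and the left side of (17) is at most

$$
z-\frac{(c-\lambda)^2+2c-\lambda}c\le z.\qquad∎
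$$

## 6 Conclusion

Over all bandwidth distributions, the worst-case price of mono-source diffusion for a single chunk is a factor $c/\ln(1+c)$, plus an additive term $(cn_0+O_c(1))/U_{n_0}$. Neither the factor nor the coefficient of $n_0$ can be improved. Reaching this bound can require serving slow peers before fast ones, and the greedy schedule has a strictly larger worst-case factor.

Two questions remain open. The first is whether $K_c$ can be taken to be zero, which is the literal form of Mathieu's conjectures. The second is the exact factor of the greedy schedule.
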